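\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bW{\mathbf{W}}
\def\ba{\mathbf{a}}
\def\bc{\mathbf{c}}
\def\bg{\mathbf{g}}
\def\bp{\mathbf{p}}
\def\bq{\mathbf{q}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\eps{\epsilon}
\def\about#1{\emph{[#1]}}

\begin{document}

\title{Counting Neighbors: Universal Approximation of Partial Permutation Invariant Set Functions via Half-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partial permutation invariant set function takes several groups of vectors as input and ignores the order inside each group. Such functions describe how a node of a heterogeneous graph depends on its neighbors. Gui et al.\ proved that every continuous one can be approximated by summing features over each group, and that one layer of squashing units before the sums and one after them suffice. Existing proofs of this result combine an argument about symmetric functions with the universal approximation theorem for neural networks. In this paper, we give a short direct proof, based on the observation that \textit{the numbers of neighbors in finitely many half-spaces determine the function up to a small error}. The proof 1) uses no invariant theory, no Stone--Weierstrass theorem and no universal approximation theorem, its only tool being a finite subcover, and 2) yields exactly the architecture of Gui et al., for any number of groups, any compact domain and any squashing activation, continuous or not.
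\end{abstract}

\section{Introduction}

Graph node embedding represents each node of a graph by a vector, which is commonly computed from the vectors of its neighbors. Neighbors of the same type have no natural order. The function that aggregates them should therefore be unchanged by permutations within each type, and one would like a single architecture that can approximate all such functions.

The \texttt{PINE} method of Gui et al.~\cite{gui} is such an architecture. Its guarantee has two parts. A representation theorem says that it is enough to apply a feature map to every neighbor, sum within each type, and apply an outer function. A network theorem says that the feature maps and the outer function need only one nonlinear layer each. The proof in \cite{gui} passes through invariant polynomials, Weyl's polarization, Hilbert's finiteness theorem and power sums. Shorter routes use the Stone--Weierstrass theorem on a space of measures~\cite{pevny}, an injective encoding of multisets~\cite{zaheer,chenlu,amir}, or a grid~\cite{han}.

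However, each of these routes first builds an approximation that is not yet the desired network, and then converts it with the universal approximation theorem~\cite{cybenko,hornik}. That theorem has a substantial proof of its own, by Stone--Weierstrass or by duality and Fourier analysis. This leads to a question: \emph{can the network be written down directly, without any approximation theorem?}

In this work, we show that it can. A steep squashing unit, summed over a group, counts the neighbors in a half-space. We use this to
\begin{itemize}[leftmargin=*]
\item select finitely many counts that determine the target function up to $\eps$;
\item deduce the representation theorem, with Lipschitz inner and outer functions, from one inequality;
\item deduce the network theorem by reading the counts as the digits of an integer, looking that integer up in a table, and averaging over shifts of the half-spaces.
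\end{itemize}
The complete proofs are in Appendix~\ref{apx}. No cited result is used in them.

\medskip
\noindent{\bf Notations:}
\begin{itemize}
\item $K$ is the number of types. Type $k$ has $N_k\ge1$ vectors in $\R^{M_k}$, and $N=\max_k N_k$.
\item $\cX=(\bX_1,\dots,\bX_K)$ is an input, where $\bX_k\in\R^{M_k\times N_k}$ has columns $\bx_{k,1},\dots,\bx_{k,N_k}$. A second input is written $\cY=(\bY_1,\dots,\bY_K)$.
\item $\Omega$ is a nonempty compact set of inputs, and $\|\cdot\|$ is the Euclidean norm.
\item $\theta$ is the step function: $\theta(s)=1$ for $s>0$, and $\theta(s)=0$ for $s\le0$.
\item $\sigma$ is an activation function, applied to vectors entry by entry.
\end{itemize}

\section{Related Work}

We group earlier proofs by the way they handle the symmetry, and then record the sources of the devices that we use.

\medskip
\noindent{\bfseries Invariant Polynomials:}
Zaheer et al.~\cite{zaheer} justify sum pooling by means of symmetric polynomials. Yarotsky~\cite[Theorem~2.4]{yarotsky} proves the network theorem for one group of vectors using Weyl's theorems, and Gui et al.~\cite{gui} extend his argument to $K$ groups. Han et al.~\cite{han} replace the invariant theory by Ryser's formula for the permanent.

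\noindent{\bfseries Separation and Injective Encodings:}
Pevn\'y and Kova\v{r}\'{\i}k~\cite{pevny} observe that pooled continuous features separate probability measures. They apply Stone--Weierstrass to the algebra of these features, and then universal approximation to each of the two layers. They also treat product spaces. Theirs is the simplest earlier proof of the network theorem that we know, and the closest in scope. Exact representations follow from injective encodings, by power sums~\cite{zaheer,chenlu} or by pooled analytic units~\cite{amir}. We do not need injectivity, which in fact fails for piecewise linear activations~\cite{amir}.

\noindent{\bfseries Direct Constructions:}
A second proof in \cite{han} tabulates the function on a grid, with features that are not units of a network. Siegel et al.~\cite{siegel} obtain approximation rates for products of symmetric groups, using deep ReLU networks. For functions without symmetry, Monico~\cite{monico} and Sung~\cite{sung} give elementary proofs of universality with three and two hidden layers respectively.

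\noindent{\bfseries Borrowed Ideas:}
That half-spaces distinguish multisets is the finite case of the Cram\'er--Wold principle~\cite{cramer}, and steep units serve as half-space indicators in Cybenko's proof~\cite{cybenko}. Finite covers are used to pass from separation to approximation in \cite{chenvillar}, as they are in the usual proof of Stone--Weierstrass. Our first outer function is McShane's formula~\cite{mcshane}; a Lipschitz regression formula is applied to Deep Sets in \cite{hong}. Storing multiplicities as digits is standard for discrete inputs~\cite{zaheer,xu,bhatt}. Using many shifted partitions, of which only a few can fail at a given point, goes back to Kolmogorov~\cite{kolmogorov}, and related shifts are used for ReLU networks in \cite{lu}. Our contribution is the way these devices are combined, which makes the approximation theorems unnecessary.

\section{The Proposed Counting Argument}

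This section recalls the class of functions, states the two theorems of \cite[Section~3.2]{gui}, and explains how counting leads to them.

\subsection{Partial permutation invariant set functions}

\begin{definition}\label{def.inv}
\about{Partial permutation invariant set function}
Two inputs $\cX$ and $\cY$ are equivalent if, for every $k$, the matrix $\bY_k$ is obtained by reordering the columns of $\bX_k$. A function $f:\Omega\to\R$ is partially permutation invariant if $f(\cX)=f(\cY)$ for all equivalent $\cX,\cY\in\Omega$.
\end{definition}

The set $\Omega$ need not be a product, nor be closed under permutations. A function with values in $\R^d$ is handled one coordinate at a time, by collecting the features of all coordinates.

\subsection{The representation by half-space counts}

The most obvious way to approximate $f$ is to cut each $\R^{M_k}$ into small cells and tabulate $f$ against the histogram of the input. This folklore argument has two defects: its features are discontinuous, and the indicator of a cell is not a unit of the network. We count in half-spaces instead, and leave a margin around their boundaries. This first gives the following theorem.

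\begin{theorem}\label{thm.rep}
{\bf [Representation theorem]}
Let $f:\Omega\to\R$ be continuous and partially permutation invariant, and let $\eps>0$. There are an integer $J$ and Lipschitz functions $\bg_k:\R^{M_k}\to\R^J$ and $h:\R^{KJ}\to\R$ such that
\begin{equation}\label{eq.rep}
\left|f(\cX)-h\left(\sum_{n=1}^{N_1}\bg_1(\bx_{1,n}),\dots,\sum_{n=1}^{N_K}\bg_K(\bx_{K,n})\right)\right|\le\eps
\qquad\text{for all }\cX\in\Omega.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{apx.rep}. As an example, take one group of numbers in $[0,1]$. The $r$-th largest of them exceeds $b$ exactly when at least $r$ of them exceed $b$. The counts above $b=0,1/J,\dots,(J-1)/J$ therefore determine the maximum, and every other order statistic, to within $1/J$. Vectors cannot be sorted in this way, so in general we let compactness choose the half-spaces.

For the second theorem, call $\sigma:\R\to\R$ \emph{squashing} if it is bounded, tends to $0$ at $-\infty$, and tends to $1$ at $+\infty$. This covers both the monotone, possibly discontinuous functions of \cite{hornik} and the continuous, possibly non-monotone functions of \cite{cybenko}.

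\begin{theorem}\label{thm.net}
{\bf [Network theorem]}
Let $f$ and $\eps$ be as in Theorem~\ref{thm.rep}, and let $\sigma$ be squashing. Then \eqref{eq.rep} holds with functions of the form
\begin{equation}\label{eq.form}
h(\bz_1,\dots,\bz_K)=\bc^\top\sigma(\bW\bar\bz),\qquad
\bg_k(\bx)=\begin{bmatrix}\sigma\big((\bu_1\otimes\ba_1^\top)\bx+\bv\big)\\ \vdots\\ \sigma\big((\bu_T\otimes\ba_T^\top)\bx+\bv\big)\end{bmatrix},
\end{equation}
where $\bar\bz$ is the concatenation of $\bz_1,\dots,\bz_K$, and the integer $T$ and the column vectors $\bu_t,\ba_t,\bv$ depend on $k$. Every $\bu_t$ can be taken to be the all-ones vector.
\end{theorem}

The proof is in Appendix~\ref{apx.net}. When $\sigma=\theta$, the first layer computes the counts, a linear combination packs them into one integer, and the second layer is a staircase function of that integer. A steep squashing function gives nearly the same output unless a neighbor lies close to the boundary of a half-space. For any given input this happens for only a bounded number of shifts of the boundaries, so the average over many shifts is accurate everywhere.

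\section{Comparison with Existing Proofs}

Table~\ref{tab} lists the results on which each route depends. The last column shows what is needed in addition to reach the form \eqref{eq.form}, whether or not the cited work takes that step.

\begin{table}[ht]
\caption{Results used by each route (UAT: universal approximation theorem)}
\label{tab}
\begin{center}\small
\begin{tabular}{p{3.6cm}p{6.1cm}p{5.2cm}}
\toprule
\textbf{Route} & \textbf{Representation} & \textbf{Network form}\\
\midrule
Polynomials \cite{yarotsky,gui} & Stone--Weierstrass, polarization, generators of invariants & UAT for both layers\\
Measures \cite{pevny} & Stone--Weierstrass, separation of measures & UAT for both layers\\
Power sums \cite{zaheer,chenlu} & Injectivity of power sums, continuity of the inverse on the quotient & Tietze extension, UAT for both layers\\
Analytic units \cite{amir} & UAT, finite witness theorem & UAT for the outer layer\\
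Grid \cite{han} & Ryser's formula, smoothing of cells & UAT for both layers\\
\midrule
Counting & A finite subcover & Nothing further\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\noindent{\bf What is saved:}
Symmetry enters our proof once, in the few lines of Lemma~\ref{le.one}. We never average over permutations, form a quotient space or multiply features, and $K$ groups require no more work than one. The network is given by explicit formulas, and the only approximation made in building it is $\sigma(\lambda s)\approx\theta(s)$ for large $\lambda$.

\noindent{\bf What is not claimed:}
Several works in the table prove more than the theorems of \cite{gui}, such as exact representation~\cite{chenlu,amir} or approximation on general spaces of measures~\cite{pevny}. We do not reprove those statements. Like \cite{gui}, we give no bound on the size of the network.

\section{Conclusion and Future Work}

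Both parts of the guarantee for \texttt{PINE} follow from one fact: finitely many half-space counts determine a continuous partially permutation invariant function to any given accuracy. The network that we construct from these counts is very large, because its table has an entry for every string of digits. It would be interesting to know whether an equally short argument gives rates for this shallow architecture, as \cite{siegel} does for deep ones.

\appendix

\section{Half-space counts and invariant maps}\label{apx}

Throughout, $f:\Omega\to\R$ is continuous and partially permutation invariant. Since $\Omega$ is compact, we may rescale and assume $|f|\le1$.

\subsection{Definitions: Tests and Margins}

\begin{definition}\label{def.test}
\about{Test}
A test is a pair $(k,\ell)$ consisting of a type $k$ and an affine function $\ell:\R^{M_k}\to\R$. It distinguishes $\cX$ and $\cY$ if
\begin{enumerate}[label=(\roman*)]
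\item $|\ell|>1$ at every column of $\bX_k$ and of $\bY_k$, and
\item $\bX_k$ and $\bY_k$ have different numbers of columns at which $\ell>0$.
\end{enumerate}
\end{definition}

\subsection{Proof of Theorem~\ref{thm.rep}}\label{apx.rep}

We first distinguish a single pair of inputs. Compactness then gives finitely many tests for all the pairs on which $f$ differs by at least $\eps$, and these tests are the features.

\subsubsection{Choosing the Half-Spaces}

\begin{lemma}\label{le.one}
\about{One pair}
Any two inequivalent inputs are distinguished by some test.
\end{lemma}

\begin{proof}
For some $k$, the finite set $D$ of vectors that occur a different number of times as columns of $\bX_k$ and of $\bY_k$ is nonempty. Take $\bp\in D$ of largest norm. Every other $\bq\in D$ satisfies $2\bp^\top\bq<\|\bp\|^2+\|\bq\|^2\le2\|\bp\|^2$. So for $b$ slightly below $\|\bp\|^2$, the function $\ell(\bx)=\bp^\top\bx-b$ is positive at $\bp$, negative on the rest of $D$, and nonzero at every column. Vectors outside $D$ contribute equally to the two counts, which gives (ii). Multiplying $\ell$ by a large positive constant gives (i).
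\end{proof}

\begin{lemma}\label{le.finite}
\about{Finitely many tests}
For each $\eps>0$ there are tests $(k_1,\ell_1),\dots,(k_J,\ell_J)$, with $J\ge1$, such that any $\cX,\cY\in\Omega$ with $|f(\cX)-f(\cY)|\ge\eps$ are distinguished by one of them.
\end{lemma}

\begin{proof}
These pairs form a compact subset of $\Omega\times\Omega$. Each is inequivalent, because $f$ is invariant, so Lemma~\ref{le.one} gives a test for it. The pairs distinguished by a given test form an open set, since a small perturbation preserves (i) and the sign of $\ell$ at each column. Take a finite subcover, or any single test if there are no such pairs.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm.rep}}

\begin{proof}
Take the tests of Lemma~\ref{le.finite}. Let the $j$-th coordinate of $\bg_k(\bx)$ be $\min\{1,\max\{0,\ell_j(\bx)\}\}$ if $k_j=k$, and $0$ otherwise. Put $\Phi(\cX)=\sum_{k}\sum_n\bg_k(\bx_{k,n})$. If test $j$ distinguishes $\cX$ and $\cY$, the $j$-th coordinates of $\Phi(\cX)$ and $\Phi(\cY)$ are different integers. So either $|f(\cX)-f(\cY)|<\eps$ or $\|\Phi(\cX)-\Phi(\cY)\|\ge1$, and in both cases
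\begin{equation}\label{eq.key}
f(\cX)-\eps\le f(\cY)+2\|\Phi(\cX)-\Phi(\cY)\|\qquad(\cX,\cY\in\Omega).
\end{equation}
Define the Lipschitz function
\[
h(\bz_1,\dots,\bz_K)=\inf_{\cY\in\Omega}\Big\{f(\cY)+2\|\bz_1+\dots+\bz_K-\Phi(\cY)\|\Big\}.
\]
At $\bz_k=\sum_n\bg_k(\bx_{k,n})$, its value is at least $f(\cX)-\eps$ by \eqref{eq.key}, and at most $f(\cX)$ by the choice $\cY=\cX$.
\end{proof}

\subsection{The Counting Network: Proof of Theorem~\ref{thm.net}}\label{apx.net}

This proof uses only Lemma~\ref{le.finite}. We build a network of step functions for each shift of the half-spaces, replace the steps by $\sigma$, and average.

\begin{proof}
It suffices to reach error $4\eps$ for each $0<\eps\le1/4$. Take the tests of Lemma~\ref{le.finite}, and put $B=(N+1)^J$.

\medskip
\noindent{\bf (1) The table.}
For a shift $\tau\in[0,1]$, define
\begin{equation}\label{eq.code}
z_\tau(\cX)=\sum_{j=1}^J(N+1)^{j-1}\sum_{n=1}^{N_{k_j}}\theta\big(\ell_j(\bx_{k_j,n})-\tau\big)\ \in\ \{0,\dots,B-1\}.
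\end{equation}
The inner sums are the digits of $z_\tau(\cX)$ in base $N+1$. If test $j$ distinguishes two inputs, their $j$-th digits differ, since by (i) the shift changes neither count. Thus $z_\tau(\cX)=z_\tau(\cY)$ implies $|f(\cX)-f(\cY)|<\eps$.

For each integer $m$, let $y_{\tau,m}$ be the value of $f$ at some point of $\Omega$ where $z_\tau=m$, or $0$ if there is none. In particular $y_{\tau,-1}=0$. Define the staircase
\begin{equation}\label{eq.stair}
H_\tau(s)=\sum_{m=0}^{B-1}(y_{\tau,m}-y_{\tau,m-1})\,\theta\big(s-m+\tfrac12\big).
\end{equation}
The sum telescopes to one of the numbers $y_{\tau,m}$, namely the one with $m=z_\tau(\cX)$ if $|s-z_\tau(\cX)|<\frac12$. Hence
\begin{equation}\label{eq.table}
|H_\tau|\le1,\qquad\text{and}\qquad |H_\tau(s)-f(\cX)|<\eps\quad\text{whenever }|s-z_\tau(\cX)|<\tfrac12 .
\end{equation}

\noindent{\bf (2) Replacing the steps.}
Let $S=\sup|\sigma-\theta|$. Fix an integer $R\ge(2S+2)JN/\eps$ and put $\delta=1/(2R)$, so that $\delta<\frac14$. Since $\sigma$ is squashing, there is $\lambda>0$ with
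\begin{equation}\label{eq.steep}
|\sigma(\lambda s)-\theta(s)|\le\eps/B\qquad\text{for }|s|\ge\delta.
\end{equation}
For $|s|<\delta$ the left side is at most $S$, because $\theta(s)=\theta(\lambda s)$. Define $\hat z_\tau$ and $\hat H_\tau$ by \eqref{eq.code} and \eqref{eq.stair}, with the same coefficients and with $\sigma(\lambda\,\cdot)$ in place of $\theta$. The $B$ coefficients in \eqref{eq.stair} have absolute value at most $2$. At most one of the arguments $s-m+\frac12$ lies in $(-\delta,\delta)$, and none does if $s$ is within $\frac14$ of an integer. Therefore
\begin{equation}\label{eq.outer}
|\hat H_\tau(s)-H_\tau(s)|\le
\begin{cases}
2\eps&\text{if $s$ is within $\frac14$ of an integer},\\
2\eps+2S&\text{for all }s.
\end{cases}
\end{equation}

\noindent{\bf (3) Averaging.}
The network is
\begin{equation}\label{eq.net}
\hat f(\cX)=\frac1R\sum_{\tau\in\{1/R,\,2/R,\,\dots,\,1\}}\hat H_\tau\big(\hat z_\tau(\cX)\big).
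\end{equation}
Fix $\cX\in\Omega$. Call a shift in this sum \emph{bad} if $|\ell_j(\bx_{k_j,n})-\tau|<\delta$ for some $j$ and $n$. The shifts are $2\delta$ apart, so each pair $(j,n)$ makes at most one of them bad, and at most $JN$ are bad in all. If $\tau$ is not bad, \eqref{eq.steep} gives
\[
|\hat z_\tau(\cX)-z_\tau(\cX)|\le\sum_{j=1}^J(N+1)^{j-1}N\,\frac{\eps}{B}=(B-1)\frac{\eps}{B}<\frac14,
\]
so its term in \eqref{eq.net} is within $3\eps$ of $f(\cX)$, by \eqref{eq.table} and \eqref{eq.outer}. If $\tau$ is bad, the same two displays and $|f|\le1$ put its term within $2\eps+2S+2$ of $f(\cX)$. Consequently
\[
|\hat f(\cX)-f(\cX)|\le3\eps+\frac{JN}{R}(2S+2)\le4\eps .
\]

\noindent{\bf (4) Reading off the parameters.}
By construction, $\hat f$ is a finite linear combination of terms $\sigma(L(\cX)+b)$, where each $L$ is a linear combination of sums $\sum_n\sigma(\ba^\top\bx_{k,n}+v)$. For each $k$, let $\ba_1,\dots,\ba_T$ list the vectors $\ba$ that occur, together with $\mathbf 0$. Let $\bv$ list the numbers $v$ that occur, together with some $v_0$ for which $\sigma(v_0)\ne0$. Let every $\bu_t$ be the all-ones vector. With $\bg_k$ as in \eqref{eq.form}, all the required sums are coordinates of $\bar\bz$. So is the nonzero constant $N_1\sigma(v_0)$, whose multiples supply the biases $b$. Each $L(\cX)+b$ is thus a linear form in $\bar\bz$. Taking these forms as the rows of $\bW$ gives $\hat f=\bc^\top\sigma(\bW\bar\bz)$.
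\end{proof}

\subsection{Two Extensions}

\noindent{\bf Other activations.}
Theorem~\ref{thm.net} also holds for $\tanh$ and for ReLU. Apply steps (1)--(3) to the squashing function $(1+\tanh s)/2$ or $\mathrm{ReLU}(s)-\mathrm{ReLU}(s-1)$, and expand in terms of the original activation $\sigma$. Any additive constant in the output is a multiple of the term $\sigma(0+v_0)$, so step (4) applies unchanged.

\medskip
\noindent{\bf Varying neighborhood sizes.}
In \cite{gui}, nodes with different numbers of neighbors share their parameters, while the theorems fix $N_1,\dots,N_K$. Our argument covers the shared case as well. Let $\Omega$ be a disjoint union of compact sets, one for each size vector in $\{0,\dots,N\}^K$, and regard inputs of different sizes as inequivalent. The two lemmas, the proof of Theorem~\ref{thm.rep}, and steps (1)--(3) never use that two inputs have the same sizes. Only the removal of the biases $b$ in step (4) does. If those biases are kept, a single network approximates $f$ on neighborhoods of all these sizes at once.

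\end{document}
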